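# The computable part of a mismatched Bayesian estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the posterior mean can be computed in the Wigner spiked model when the receiver uses a wrong prior. The estimator splits into two orthogonal parts. The first has rank one and is the limit of a message passing iteration built from the Parisi equation. The second is invisible to polynomials of degree $o(N)$, even if they are given the signal. Its squared norm is $\int q^2d\chi-q_0^2$, where $\chi$ is the Parisi measure and $q_0$ is the bottom of its support. The result holds for every bounded symmetric prior at every positive temperature, away from phase coexistence. It yields a criterion for computing the estimator from the data, sharp in the low degree sense. For the Rademacher prior no hypothesis is needed, and the criterion reduces to replica symmetry.

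## 1 Introduction

In the Bayes optimal Wigner spiked model, both the error of the posterior mean and the cost of computing it are well understood. The error is given by a replica symmetric formula [5]. Approximate Message Passing (AMP) attains it outside a hard phase [6], and low degree polynomials do no better than AMP. The last fact was proved by Montanari and Wein [7] for bounded degree, and by Fu, Jones, Sohn and Wein [8] for degree $o(N)$. In that setting, an algorithm with the right error is automatically close to the posterior mean, because the latter is an orthogonal projection of the signal.

A mismatched posterior mean is not such a projection. Camilli, Contucci and Mingione [1] computed its error for a Rademacher prior by solving a Sherrington–Kirkpatrick (SK) model with Mattis interaction, and they found that replica symmetry can break. The free energy for general priors was obtained in [2, 3]. The authors of [1] observed numerically that AMP fails to converge in the broken phase. They expected symmetry breaking to have algorithmic consequences and left the link with the de Almeida–Thouless line open. Behind this lies a question about the estimator itself: which part of it can be computed, and by which algorithm?

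Several works bear on this question. For the SK model, Chen and Tang [10] proved that Bolthausen's iteration [9] approaches the local magnetizations if the overlap concentrates locally uniformly. Antenucci, Krzakala, Urbani and Zdeborová [11] proposed a message passing scheme with one step of symmetry breaking for mismatched inference. Sellke [12] introduced the Parisi denoiser used below as the first stage of an optimization algorithm, aimed at the root of the ultrametric tree. On the negative side, disorder chaos [13, 14] is known to obstruct stable sampling algorithms [15].

Our main result gives the exact distance between the mismatched posterior mean and the polynomials of degree $D$ with signal dependent coefficients. The distance is the same for all $1\ll D\ll N$, and AMP attains it. No assumption is made on the shape of the Parisi measure. For algorithms that see only the data, we find two obstructions: symmetry breaking in the receiver's model, and the hard phase of the true model. When both are absent, AMP computes the estimator. The second never occurs for the Rademacher prior, however sparse the signal is.

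The lower bound comes from computing one quantity in two ways. Averaging the posterior mean over a very small perturbation of the noise gives a matrix of rank one. Gaussian integration by parts bounds the action of the noise on its eigenvector from above. A Guerra bound for many replicas gives the opposite inequality, strictly so unless the eigenvalue is at most $q_0$.

Section 2 states the results and Section 3 draws their statistical consequence. The proofs are in Section 4. Section 5 returns to the phase diagram of [1], and Section 6 lists what remains open.

## 2 Definitions and Main Results

The signal $\xi\in\mathbb R^N$ has i.i.d. entries whose law $P_\xi$ is centered and sub-Gaussian with variance one. A scalar with this law is also denoted by $\xi$. Let $W$ be an independent GOE matrix, with $\mathbb EW_{ij}^2=(1+\delta_{ij})/N$. For $\lambda>0$ the data are
$$Y=\frac\lambda N\xi\xi^T+W .$$
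We write $R(a,b)=a\cdot b/N$, $|a|_N^2=R(a,a)$ and $m(\sigma)=R(\sigma,\xi)$. The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm.

The receiver assumes a signal strength $\beta>0$ and a symmetric, compactly supported prior $\pi\ne\delta_0$. After rescaling, $\pi$ lives on $[-1,1]$. The posterior and its normalized mean are
$$G(d\sigma)=\frac1{Z_N}\exp\Big(\frac\beta2\sigma^TY\sigma-\frac{N\beta^2}4|\sigma|_N^4\Big)\pi^{\otimes N}(d\sigma),\qquad M=\frac1N\langle\sigma\sigma^T\rangle ,$$
where $\langle\cdot\rangle$ is the average under $G$. The model of [1] with parameters $(\mu,a)$ has Rademacher $\pi$, $\beta=\sqrt\mu$ and $\lambda=a\sqrt\mu$.

Let $I$ be the convex hull of $\{s^2:s\in\operatorname{supp}\pi\}$. Take $S\in I$, $\gamma,h\in\mathbb R$ and a probability measure $\chi$ on $[0,S]$. Put $\alpha(q)=\chi([0,q])$ and $\hat\alpha(q)=\int_q^S\alpha$. Let $\Phi$ solve
$$\partial_q\Phi=-\frac{\beta^2}2\big(\partial_y^2\Phi+\alpha(q)(\partial_y\Phi)^2\big),\qquad\Phi(S,y)=\log\int e^{sy+\gamma s^2}\pi(ds),\tag{1}$$
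and define
$$\mathcal P(\chi,\gamma;S,h)=\mathbb E\Phi(0,h\xi)-\frac{\beta^2}2\int_0^Sq\alpha(q)\,dq,$$
$$\varphi(S,x)=\inf_{\chi,\gamma}\big\{\mathcal P(\chi,\gamma;S,\beta\lambda x)-\gamma S\big\}-\frac{\beta\lambda x^2}2-\frac{\beta^2S^2}4 .$$
We use the known formula
$$\frac1N\log Z_N\longrightarrow p:=\sup_{S\in I,\ x\in\mathbb R}\varphi(S,x)\quad\text{in probability.}\tag{2}$$
For Rademacher $\pi$ this is Theorem 1 of [1]. For general $\pi$ it is proved in [2], building on [4]; see also [3]. In [2] the dependence on $x$ appears in Legendre dual form, which is equivalent because $\mathcal P$ is jointly convex in $(\chi,\gamma,h)$. The restriction to bounded signals is removed by truncation, since both sides are continuous under $L^2$ perturbations of $\xi$, uniformly in $N$.

As in the error formula of [1], we exclude phase coexistence.

**Hypothesis (U).** The maximizers of $\varphi$ are $(S,\pm\bar x)$ for a single $S$ and a single $\bar x\ge0$.

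This is a generic condition. If $\pi$ is weighted by $e^{ts^2}$, then $p$ is convex in $(\lambda,t)$ and each maximizer gives a subgradient $(\beta x^2/2,S)$. So (U) holds for almost every $(\lambda,t)$.

Under (U), set $h=\beta\lambda\bar x$ and fix a minimizer $(\chi,\gamma)$ in $\varphi(S,\bar x)$. One exists by Lemma 8. Define
$$q_0=\min\operatorname{supp}\chi,\qquad\Delta=\int q^2\,\chi(dq)-q_0^2,\qquad f=\partial_y\Phi(q_0,\cdot).$$
Thus $\Delta=0$ exactly when $\chi$ is a point mass, that is, when the model is replica symmetric.

Let $\mathcal E_N(D)$ be the infimum of $\mathbb E\|M-P\|^2$ over matrices $P$ whose entries are polynomials of degree at most $D$ in the entries of $Y$. Let $\mathcal E_N^\xi(D)\le\mathcal E_N(D)$ be the same infimum when the coefficients may be arbitrary functions of $\xi$.

**Theorem 1 (Low degree error).** *Assume (U). If $D_N\to\infty$ and $D_N/N\to0$, then*
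$$\lim_{N\to\infty}\mathcal E^\xi_N(D_N)=\Delta .$$
*The scale $N$ is sharp, since $\mathcal E_N^\xi(D)\le\beta^2N/(2D)$ for every $D\geq 1$.*

The optimal approximation is asymptotically $vv^T/N$, where $v$ is produced by the AMP iteration
$$v^{k+1}=f\big(\beta Yv^k-\beta^2\hat\alpha(0)\,v^{k-1}\big).\tag{3}$$
Whether (3) can be started without the signal depends on the true model. With $\mathsf g$ a standard Gaussian, let
$$\Theta(t)=\mathbb E\big[\mathbb E[\xi\mid\lambda\sqrt t\,\xi+\mathsf g]^2\big].$$
Let $q_A=0$ if $\lambda\le1$, and let $q_A$ be the smallest positive fixed point of $\Theta$ if $\lambda>1$. This is the overlap reached by Bayes optimal AMP [6, 8].

**Theorem 2 (Computation from the data).** *Assume (U).*

*(i) Suppose $\bar x^2\le q_0q_A$. For every $\varepsilon>0$ there is a randomized algorithm that computes from $Y$ a vector $v\in[-1,1]^N$ with*
$$\limsup_{N\to\infty}\mathbb E\big\|M-vv^T/N\big\|^2\le\Delta+\varepsilon .$$
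*It uses one leading eigenvector and a number of AMP steps independent of $N$. With probability tending to one, $|m(v)|$ and $|v|_N^2$ are within $\varepsilon$ of $\bar x$ and $q_0$.*

*(ii) If $\Theta'(q_A)<1$ and $D_N=o(N)$, then*
$$\liminf_{N\to\infty}\mathcal E_N(D_N)\ge\Delta+(\bar x^2-q_0q_A)_+^2 .$$

The scalar functions and constants in the algorithm depend on $\pi,\beta,P_\xi,\lambda$. Part (ii) combines Theorem 1 with the main theorem of [8]. Its stability condition holds for almost every $\lambda$ [8, Lemma D.4] and is needed only for the second term. The two parts give the following criterion.

**Corollary 3.** *Assume (U) and $\Theta'(q_A)<1$. If $\chi$ is a point mass and $\bar x^2\le q_0q_A$, then $M$ can be approximated to any fixed accuracy in polynomial time. If either condition fails, $M$ stays at positive distance from all polynomials of degree $o(N)$.*

The lower bound rests on the next proposition. Let $T_\tau$ be the Ornstein–Uhlenbeck semigroup acting on $W$ with $\xi$ fixed. Thus $T_\tau F(W)$ is the average of $F(W_\tau)$ over an independent copy $W'$ of $W$, where $W_\tau=e^{-\tau}W+\sqrt{1-e^{-2\tau}}\,W'$.

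**Proposition 4.** *Assume (U). If $N\tau_N\to\infty$, then $\limsup_N\mathbb E\|T_{\tau_N}M\|^2\le q_0^2$.*

### 2.1 The Rademacher case

For the prior of [1], the conditions of Theorems 1 and 2(i) are automatic.

**Proposition 5.** *Let $\pi=(\delta_1+\delta_{-1})/2$. For all $\beta,\lambda>0$ and all $P_\xi$, hypothesis (U) holds and $\bar x^2\le q_0q_A$.*

So at every point of that model's phase diagram, AMP approaches the error $\Delta$ from the data alone, and no polynomial of degree $o(N)$ does better.

## 3 The Cost of Symmetry Breaking in Statistical Inference

The part of $M$ that cannot be computed is uncorrelated with $\xi\xi^T$. It only adds to the mean square error.

**Corollary 6.** *Assume (U). Then*
$$\lim_{N\to\infty}\mathbb E\big\|\xi\xi^T/N-M\big\|^2=1-2\bar x^2+q_0^2+\Delta .$$
*If $\bar x^2\le q_0q_A$, the estimator $vv^T/N$ of Theorem 2 has asymptotic error $1-2\bar x^2+q_0^2+O(\varepsilon)$.*

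*Proof.* Expand the squares. For $M$, use $\mathbb E\langle m(\sigma)^2\rangle\to\bar x^2$, which follows from Lemma 8, and (12) below. For $v$, use the last claim of Theorem 2(i). ∎

With the Rademacher prior, therefore, an efficient algorithm beats the posterior mean throughout the broken phase. Its gain equals its squared distance from the posterior mean.

## 4 Proofs

Constants $C$ do not depend on $N$. We write $a\simeq b$ when $a-b\to0$ in probability, using the norm $|\cdot|_N$ for vectors. We use freely that $\|W\|_{\rm op}$ has bounded moments and is at most $3$ with probability tending to one.

### 4.1 Tools

For the moment $S,\chi,\gamma,h$ are arbitrary. Put $u=\partial_y\Phi$ and consider the diffusion
$$dX_q=\beta^2\alpha(q)u(q,X_q)\,dq+\beta\,dB_q,\qquad X_0=h\xi .$$
Set $U_q=u(q,X_q)$, $\Gamma(q)=\mathbb EU_q^2$ and $\Lambda(q)=\mathbb E\,\partial_yu(q,X_q)$.

The function $u$ is odd, with $|u|\le1$, $\partial_yu>0$ and bounded $y$-derivatives. It depends continuously on $\alpha\in L^1$, as does $\Phi$. Itô's formula gives
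$$dU_q=\beta\,\partial_yu\,dB_q,\qquad\Gamma'=\beta^2\,\mathbb E(\partial_yu)^2>0,\qquad\Lambda'=-\alpha\Gamma' .\tag{4}$$
The derivative of $\mathcal P$ in a direction $\delta\alpha$ is $\frac{\beta^2}2\int(\Gamma(q)-q)\,\delta\alpha(q)\,dq$. These facts are proved in [20, 21] for the final condition $\log\cosh$. The arguments apply to any even, strictly convex final condition with bounded derivatives, such as the one in (1).

Fix $n\ge1$ and $0\le\rho\le r\le S$. Let $X^1,\dots,X^n$ be copies of the diffusion that coincide up to time $r$ and then move independently. Given the paths, draw $s^1,\dots,s^n$ independently, with $s^a$ distributed proportionally to $e^{sX_S^a+\gamma s^2}\pi(ds)$. We write $\mathbb E_{\rho,y}$ when the paths start from $y$ at time $\rho$, and simply $\mathbb E$ when they start from $h\xi$ at time $0$. Let $Q_q$ be the $n\times n$ matrix with diagonal entries $q$ and off-diagonal entries $\min(q,r)$.

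The next lemma is a version of Guerra's bound [16], with Talagrand's choice of parameters for coupled replicas [17]. We also allow a deformation of the spins.

**Lemma 7.** *Let $\eta_i:[-1,1]^n\to\mathbb R^n$ and $\phi_i:[-1,1]^n\to\mathbb R$ be bounded and measurable. For $\sigma=(\sigma_i)_{i\le N}$ in a Borel set $\mathcal S\subset([-1,1]^n)^N$, put*
$$\tilde\sigma_i=\sigma_i+\eta_i(\sigma_i),\qquad \tilde R(\sigma,\sigma')=\frac1N\sum_i\tilde\sigma_i\tilde\sigma_i'^T .$$
*Let $\mathcal H$ be a centered Gaussian process such that, on $\mathcal S$,*
$$\Big|\mathbb E\mathcal H(\sigma)\mathcal H(\sigma')-\frac{N\beta^2}2\|\tilde R(\sigma,\sigma')-Q_\rho\|^2\Big|\le N\delta,\qquad\|\tilde R(\sigma,\sigma)-Q_S\|^2\le\delta .$$
*Then for every $y\in\mathbb R^N$,*
$$\begin{aligned}&\mathbb E\log\int_{\mathcal S}\exp\Big(\mathcal H(\sigma)+\sum_i\big[y_i\mathbf 1\cdot\sigma_i+\gamma\|\sigma_i\|^2+\phi_i(\sigma_i)\big]\Big)d\pi^{\otimes nN}\\&\quad\le n\sum_i\Phi(\rho,y_i)-\frac{nN\beta^2}2\int_\rho^Sq\alpha\,dq+\sum_i\log\mathbb E_{\rho,y_i}e^{\phi_i(s)+\eta_i(s)\cdot(X_S-y_i\mathbf 1)}+CN\delta .\end{aligned}$$

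*Proof.* By approximation at fixed $N$, assume that $\alpha$ takes values $0<\alpha_0<\dots<\alpha_{d-1}<1$ on the intervals of a partition $\rho=t_0<\dots<t_d=S$ containing $r$. Take a Ruelle cascade [22] with parameters $\vartheta_l=\alpha_l/n$ if $t_l<r$, and $\vartheta_l=\alpha_l$ otherwise.

For two leaves sharing $l$ steps write $Q=Q_{t_l}$. On the leaves take independent centered Gaussian fields $z_i\in\mathbb R^n$ with covariance $\beta^2(Q-Q_\rho)$, and a scalar field $g$ with covariance $\frac{N\beta^2}2(\|Q\|^2-\|Q_\rho\|^2)$.

The covariance of $\mathcal H+g$ minus that of $\sum_i\tilde\sigma_i\cdot z_i$ is $\frac{N\beta^2}2\|\tilde R-Q\|^2$, up to $N\delta$. This difference is at least $-N\delta$ everywhere and at most $CN\delta$ on the diagonal. By Gaussian interpolation, the free energy with the first field is at most that with the second, plus $CN\delta$. The field $g$ contributes
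$$\frac{N\beta^2}4\sum_l\vartheta_l\big(\|Q_{t_{l+1}}\|^2-\|Q_{t_l}\|^2\big)=\frac{nN\beta^2}2\int_\rho^Sq\alpha\,dq .$$

In the second free energy, drop the constraint $\mathcal S$. Each site then contributes $\Psi_0$, computed from the recursion $\Psi_l=\vartheta_l^{-1}\log\mathbb E_le^{\vartheta_l\Psi_{l+1}}$. When $\eta_i=\phi_i=0$, the solution is $\Psi_l^0=\sum_a\Phi(t_l,y_i+z^a_{i,l})$, where $z_{i,l}$ is the field up to level $l$. Here we use that its $n$ components agree up to time $r$.

By Girsanov's theorem, the weights $e^{\vartheta_l(\Psi^0_{l+1}-\Psi^0_l)}$ turn the Gaussian increments into the transitions $\tilde{\mathbb E}_l$ of the branching diffusion. Since $\vartheta_l\le1$,
$$\Psi_l-\Psi^0_l=\vartheta_l^{-1}\log\tilde{\mathbb E}_le^{\vartheta_l(\Psi_{l+1}-\Psi^0_{l+1})}\le\log\tilde{\mathbb E}_le^{\Psi_{l+1}-\Psi^0_{l+1}} .$$
Iterating gives the claim, because $e^{\Psi_d-\Psi_d^0}$ is the average of $e^{\phi_i(s)+\eta_i(s)\cdot z_i}$ over $s$. ∎

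Let $\mathcal A_\delta(S,x)$ be the set where $|\sigma|_N^2$ and $m(\sigma)$ are within $\delta$ of $S$ and $x$. Take $h=\beta\lambda x$. By (2), uniformly on this set,
$$\log\frac{dG}{d\pi^{\otimes N}}=\frac\beta2\sigma^TW\sigma+h\,\xi\cdot\sigma+\gamma\|\sigma\|^2-N\Big[p+\gamma S+\frac{\beta\lambda x^2}2+\frac{\beta^2S^2}4\Big]+O(N\delta)+o_{\mathbb P}(N).\tag{5}$$
From now on we assume (U), and $S,\bar x,h$ are as in Section 2. Write $\mathcal A_\delta=\mathcal A_\delta(S,\bar x)$.

**Lemma 8.** *For a sample $\sigma$ from $G$, we have $|\sigma|_N^2\simeq S$ and $|m(\sigma)|\simeq\bar x$. The infimum in $\varphi(S,\bar x)$ is attained. Any minimizer satisfies*
$$\Gamma(q)=q\quad\text{and}\quad\Gamma'(q)\le1\qquad\text{on }\operatorname{supp}\chi,\tag{6}$$
$$\Lambda(q)+\alpha(q)\Gamma(q)=\hat\alpha(q)+q\alpha(q)\qquad\text{on }[0,S].\tag{7}$$

*Proof.* If $(S',x')$ is not a maximizer, choose trial parameters that witness $\varphi(S',x')<p$. Apply (5), Lemma 7 with $n=1$ and $\rho=\eta=\phi=0$, and Gaussian concentration. This shows that $G(\mathcal A_\delta(S',x'))\simeq0$ for small $\delta$. A finite cover proves the first claim.

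If $I$ is a point, $\gamma$ plays no role and a minimizer exists by compactness. Otherwise $S$ lies in the interior of $I$, for the following reason. When $\|Y\|_{\rm op}\le C$, at least half of the fields $\sum_{j\ne i}Y_{ij}\sigma_j$ are bounded by a constant. At those sites, the law of $\sigma_i$ given the other spins dominates a fixed multiple of $\pi$. Hence $\mathbb E\langle|\sigma|_N^2\rangle$ stays away from the endpoints of $I$. Since $\Phi(0,y)\ge\log\int e^{\gamma s^2}d\pi$, the functional diverges as $|\gamma|\to\infty$, and a minimizer exists.

Stationarity in $\gamma$ reads $\Lambda(S)+\Gamma(S)=S$, which is automatic when $I$ is a point. In particular $\Gamma(S)<S$. Optimality in $\chi$ says that each point of its support minimizes $t\mapsto\int_t^S(\Gamma(q)-q)\,dq$. The endpoint $S$ is not a minimizer, and $0$ can be one only if $\Gamma(0)=0$. The first and second order conditions then give (6).

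Finally, (4) gives $\Lambda(q)=S-\Gamma(S)+\int_q^S\alpha\Gamma'$. Integrating $\int_q^S\alpha(\Gamma'-1)$ by parts and using (6) yields (7). ∎

At the minimizer, the bracket in (5) equals $\mathcal P(\chi,\gamma;S,h)$. So Lemma 7 is tight there when $\eta=\phi=0$.

For $|c|\le q_0$, define $\psi(c)=\mathbb Ef(h\xi+\beta\mathsf z)f(h\xi+\beta\mathsf z')$, where $\mathsf z,\mathsf z'$ are centered Gaussians with variance $q_0$ and covariance $c$. By (6), $\psi(q_0)=q_0$. The function $f'$ is positive and not constant. Gaussian differentiation and the Cauchy–Schwarz inequality therefore give $0<\psi'(c)<\Gamma'(q_0)\le1$ for $|c|<q_0$. Hence
$$c<\psi(c)<q_0\ \text{ for }c<q_0,\qquad\psi^{\circ k}\to q_0\ \text{ uniformly.}\tag{8}$$
If $\bar x=0$, then $\psi(0)=0$, so $q_0=0$. If $\bar x>0$, then $q_0\ge\Gamma(0)>0$.

The conditional mean of $X_S-h\xi$ given the past at time $r$ is
$$L_r=X_r-h\xi+\beta^2\hat\alpha(r)U_r=\beta B_r+\beta^2\Big(\hat\alpha(0)U_0+\int_0^r\hat\alpha\,dU\Big).$$
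It is a function of $(\xi,U_r)$, because $u(r,\cdot)$ is strictly increasing.

**Lemma 9.** *For $r\in[0,S]$,*
$$\mathbb EU_rL_r=2\beta^2\int_0^r\hat\alpha\,dq+\beta^2\hat\alpha(r)\big(\Gamma(r)-r\big).\tag{9}$$
*If $r>0$ and $\Gamma(r)=r$, then*
$$\mathbb E\Big(L_r-\frac{\mathbb EU_rL_r}{2r}\,U_r\Big)^2\ge\beta^2r,\tag{10}$$
*and the inequality is strict if $r>q_0$.*

*Proof.* By (4), $\mathbb EU_rL_r=\beta^2\int_0^r(\Lambda+\alpha\Gamma)+\beta^2\hat\alpha(r)\Gamma(r)$. Now (9) follows from (7) and the identity $\int_0^rq\alpha=\int_0^r\hat\alpha-r\hat\alpha(r)$.

Suppose $\Gamma(r)=r$, and put $k=\hat\alpha-r^{-1}\int_0^r\hat\alpha$. The variable in (10) equals $\beta B_r+\beta^2\big(k(0)U_0+\int_0^rk\,dU\big)$. Its second moment is
$$\beta^2r+2\beta^4\int_0^rk\Lambda\,dq+\beta^4k(0)^2\Gamma(0)+\beta^4\int_0^rk^2\Gamma'\,dq .$$
Both $k$ and $\Lambda$ are nonincreasing and $\int_0^rk=0$, so $\int_0^r k\Lambda\ge0$. If $r>q_0$, then $k$ is not identically zero and the last term is positive. ∎

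We next describe replicas whose mutual overlaps are all close to $r$. Branching diffusions were used for spin statistics in [23], and barycenters of such replicas are studied in [19]. The first estimate below is of the kind proved for Ising spins by Aronow and Lopatto [18]. The second uses the deformation in Lemma 7.

**Lemma 10.** *Fix $n$, $a\le n$, $r\in[0,S]$, $\varepsilon>0$ and a bounded continuous function $F$ on $\mathbb R\times[-1,1]^n$. Put $F_i=F(\xi_i,\sigma^1_i,\dots,\sigma^n_i)$ and*
$$\mathcal O_1=\frac1N\sum_iF_i-\mathbb EF(\xi,s),\qquad\mathcal O_2=\frac\beta N\sum_iF_i(W\sigma^a)_i-\mathbb E\big[F(\xi,s)(X^a_S-h\xi)\big].$$
*Let $\mathcal S$ be the set of $n$-tuples in $\mathcal A_\delta$ whose mutual overlaps are within $\delta$ of $r$. There are $\delta,c>0$ such that, with probability tending to one,*
$$G^{\otimes n}\big(\mathcal S\cap\{|\mathcal O_j|>\varepsilon\}\big)\le e^{-cN},\qquad j=1,2.$$

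*Proof.* Let $|t|\le1$. Conditionally on $\xi$, apply Lemma 7 with $\rho=0$, $y=h\xi$ and $\mathcal H=\frac\beta2\sum_b\tilde\sigma^{bT}W\tilde\sigma^b$.

For $j=1$, take $\eta=0$ and $\phi_i=tF_i$. For $j=2$, take $\phi=0$ and let $\eta_i$ be $tF_i$ times the $a$-th basis vector. In that case
$$\mathcal H=\frac\beta2\sum_b\sigma^{bT}W\sigma^b+t\beta\sum_iF_i(W\sigma^a)_i+O(Nt^2\|W\|_{\rm op}).$$
In both cases $\|\tilde R(\sigma,\sigma)-Q_S\|^2\le C(\delta^2+t^2)$ on $\mathcal S$.

Expand the logarithms in Lemma 7 to first order in $t$. The remainders are uniformly $O(t^2)$, because $X_S-y_i\mathbf 1$ has uniformly Gaussian tails. The terms of order zero cancel against the bracket in (5). Gaussian concentration and the law of large numbers then give
$$\frac1N\log\int_{\mathcal S}e^{tN\mathcal O_j}dG^{\otimes n}\le C(t^2+\delta)+o_{\mathbb P}(1).\tag{11}$$
Apply Markov's inequality with both signs of $t$, choosing first $|t|$ and then $\delta$ small. ∎

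Take $n=1$. With $F$ a truncation of $\xi s$, Lemmas 8 and 10 give $\bar x=\mathbb E\xi U_0$. With $F=s$, they give together with (9)
$$\beta\,\mathbb E\operatorname{tr}(WM)\to\mathbb EU_SL_S=\beta^2\Big(S^2-\int q^2d\chi\Big).$$
Gaussian integration by parts shows that $\mathbb E\operatorname{tr}(WM)=\beta\,\mathbb E\big(\langle|\sigma|_N^4\rangle-\|M\|^2\big)$. Therefore
$$\bar x=\mathbb E\,\xi u(0,h\xi),\qquad\mathbb E\|M\|^2\to\int q^2d\chi .\tag{12}$$

### 4.2 Proof of Proposition 4

The function $\kappa_N(\tau)=\mathbb E\|T_\tau M\|^2$ is nonincreasing and at most one. Suppose that the proposition fails. Then, along a subsequence, $\kappa_N(c/N)$ converges for every positive integer $c$, and these limits decrease to some $\kappa_\infty>q_0^2$. Choose $c_N\to\infty$ so slowly that
$$\tau'=c_N/N,\qquad\tau=c_N^3/N\to0,\qquad\kappa_N(\tau')\to\kappa_\infty,\qquad\kappa_N(\tau)\to\kappa_\infty .\tag{13}$$

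Put $V=T_\tau M$. This matrix is positive semidefinite with trace at most one. Let $r$ be its largest eigenvalue and $w$ a unit eigenvector with $w\cdot\xi\ge0$. Set
$$V'=V-rww^T,\qquad A=\sqrt{Nr}\,w .$$
Given $(\xi,W)$, draw $\sigma^1,\sigma^2,\dots$ independently from $T_\tau G$, so that each replica has its own copy of $W_\tau$. Change their signs so that $\sigma^a\cdot w\ge0$. The conditional mean of $\sigma^a\sigma^{aT}/N$ is $V$.

**Lemma 11.** *We have $\mathbb E\|V'\|^2\to0$. For $a\neq b$,*
$$R(\sigma^a,\sigma^b)\simeq R(\sigma^a,A)\simeq r,\qquad m(\sigma^a)\simeq\bar x,\qquad|\sigma^a|_N^2\simeq S .$$

*Proof.* Fix $\xi$, $W$ and a symmetric matrix $J$ with $\|J\|\le1$. Put $\ell(\sigma)=\sigma^TJ\sigma/N$ and $g=\langle\ell\rangle=\operatorname{tr}(JM)$. The derivative of $g$ in the direction $J$ is $\frac{\beta N}2\operatorname{Var}_G\ell$. Integrating by parts in $W'$ gives
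$$\beta\sqrt{1-e^{-2\tau}}\;T_\tau\operatorname{Var}_G\ell=\mathbb E_{W'}\big[\operatorname{tr}(JW')\,g(W_\tau)\big]\le\sqrt{2/N}.$$
So $T_\tau\operatorname{Var}_G\ell\le Cc_N^{-3/2}$. Also $|\nabla g|^2\le\frac{\beta^2N}2\operatorname{Var}_G\ell$, where $\nabla$ is the gradient in standard Gaussian coordinates.

Realize $W_\tau$ along an Ornstein–Uhlenbeck path, and let $\sigma$ be a sample from the posterior at $W_\tau$. Write
$$\ell(\sigma)-\operatorname{tr}(JV)=\big[\ell(\sigma)-g(W_\tau)\big]+\big[g(W_\tau)-T_{\tau'}g(W_{\tau-\tau'})\big]+\operatorname{tr}J\big(T_{\tau'}M(W_{\tau-\tau'})-V\big).$$
The first term has mean square at most $Cc_N^{-3/2}$. By the Gaussian Poincaré inequality, the second has mean square at most $2\tau'T_\tau|\nabla g|^2\le Cc_N^{-1/2}$. The third is bounded by $\|T_{\tau'}M(W_{\tau-\tau'})-V\|$, whose mean square over all the randomness is $\kappa_N(\tau')-\kappa_N(\tau)$. By (13),
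$$\mathbb E\big(\ell(\sigma)-\operatorname{tr}(JV)\big)^2\to0 .\tag{14}$$
The bounds are uniform in $J$. So (14) holds for any random $J$ that is conditionally independent of the path and of $\sigma$, given $(\xi,W)$.

Take $\sigma=\sigma^3$ and $J=(\sigma^1\sigma^{2T}+\sigma^2\sigma^{1T})/(2N)$. Given $(\xi,W)$, the mean of $\operatorname{tr}(JV)^2$ is $\operatorname{tr}V^4$. The mean of $\ell(\sigma^3)^2$ equals that of $(\sigma^{3T}V\sigma^3/N)^2$, which is at least $(\operatorname{tr}V^2)^2$ by Jensen's inequality. Since (14) is a conditional variance,
$$\mathbb E\|V'\|^4\le\mathbb E\big[(\operatorname{tr}V^2)^2-\operatorname{tr}V^4\big]\to0 .$$

Next, (14) with $J=ww^T$ shows that $\sigma^a\simeq A+\sigma^a_\perp$, where $\sigma^a_\perp$ is the component orthogonal to $w$. The conditional mean of $\sigma^a_\perp\sigma^{aT}_\perp/N$ is $V'$. Hence $R(\sigma^a_\perp,\sigma^b_\perp)\simeq0$ and $m(\sigma^a_\perp)\simeq0$. This gives the overlaps, and also $m(\sigma^a)\simeq m(A)\ge0$. The remaining claims follow from Lemma 8, because $(\xi,W_\tau)$ has the law of $(\xi,W)$. ∎

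In particular $\mathbb Er^2\to\kappa_\infty$. Define
$$\theta=\tfrac12w^TWw,\qquad\Xi=\|Ww-\theta w\|^2 .$$

**Lemma 12.** $\limsup_N\mathbb E\big[r^2(\Xi-1)\big]\le0$.

*Proof.* Let $\partial_{ij}$ be the derivative in the direction $E_{ij}+E_{ji}$, where $E_{ij}$ are the matrix units. Then
$$\mathbb E[W_{ij}F]=\frac1N\mathbb E\,\partial_{ij}F,\qquad|\nabla F|^2=\frac1{2N}\sum_{i,j}\|\partial_{ij}F\|^2 .$$
For a matrix valued $F$, put $(\operatorname{div}F)_{ik}=N^{-1}\sum_j\partial_{ij}F_{jk}$. Differentiating the posterior gives
$$\operatorname{div}M=\beta\big(\langle|\sigma|_N^2\,\sigma\sigma^T\rangle/N-M^2\big).$$
Both matrices inside the parentheses lie between $0$ and $M$. Thus $K=\operatorname{div}V=e^{-\tau}T_\tau\operatorname{div}M$ is symmetric and satisfies $-\beta V\preceq K\preceq\beta V$.

Write $K=\beta V^{1/2}HV^{1/2}$ with $\|H\|_{\rm op}\le1$, and insert $V^{1/2}=\sqrt r\,ww^T+V'^{1/2}$. This gives $\|K-\beta(w^THw)V\|\le C\|V'\|^{1/2}$. The scalar $b=\operatorname{tr}(VK)/\|V\|^2$ minimizes $\|K-bV\|$, so
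$$\mathbb E\|K-bV\|^2\to0 .\tag{15}$$
We also have $\|K\|\le\beta\|V\|$. Hence $|b|\le\beta$ and $\|V\|\,|\nabla b|\le C(|\nabla V|+|\nabla K|)$. The Hermite expansion of $T_\tau$ gives $\mathbb E|\nabla V|^2+\mathbb E|\nabla K|^2\le C/\tau=o(N)$.

Let $Z=WV-K$. For a scalar function $F$, integration by parts reads
$$\mathbb E[Z_{ik}F]=\frac1N\sum_j\mathbb E[V_{jk}\,\partial_{ij}F].$$
First take $F=Z_{ik}$, integrate by parts once more, and sum over $i,k$:
$$\mathbb E\|Z\|^2=\Big(1+\frac1N\Big)\mathbb E\|V\|^2+\frac1{N^2}\sum_{i,j,k,l}\mathbb E\big[\partial_{il}V_{jk}\,\partial_{ij}V_{lk}\big].$$
The last term is at most $2\mathbb E|\nabla V|^2/N=o(1)$ in absolute value. Next take $F=bV_{ik}$ and sum:
$$\mathbb E\big[b\operatorname{tr}(VZ)\big]=\mathbb E\big[b\operatorname{tr}(VK)\big]+\frac1N\sum_{i,j}\mathbb E\big[(V^2)_{ij}\,\partial_{ij}b\big].$$
The last term is at most $\sqrt{2/N}\,\mathbb E[\|V\|^2|\nabla b|]=o(1)$ in absolute value.

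By (15) and Lemma 11, the two identities become
$$\mathbb E\big[r^2(\|Ww-bw\|^2-1)\big]\to0,\qquad\mathbb E\big[r^2b(\theta-b)\big]\to0 .$$
The lemma follows because $\|Ww-bw\|^2-2b(\theta-b)=\Xi+3(b-\theta)^2$. ∎

*Proof of Proposition 4.* The posterior at $W_\tau$ has density at most $\exp(\beta N\|W_\tau-W\|_{\rm op})=e^{o_{\mathbb P}(N)}$ with respect to $G$, and $G$ is invariant under $\sigma\mapsto-\sigma$. So, with probability tending to one, $(\sigma^1,\dots,\sigma^n)$ avoids the exceptional sets of Lemma 10.

The limits in that lemma are continuous in the branching time. By a finite cover of $[0,S]$ and Lemma 11, we get $\mathcal O_1\simeq\mathcal O_2\simeq0$ at the random branching time $r$. Here $r\le\operatorname{tr}V\simeq S$, and $r$ is replaced by $S$ if it exceeds $S$.

Take $F(\xi,s)=\phi(\xi,n^{-1}\sum_as^a)$ with $\phi$ bounded and Lipschitz, and average $\mathcal O_2$ over $a$. Lemma 11 gives
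$$\Big|\frac1n\sum_a\sigma^a-A\Big|_N^2\simeq\frac{S-r}n .$$
For the diffusion, the averages of $s^a$ and of $X^a_S-h\xi$ are within $Cn^{-1/2}$ of $U_r$ and $L_r$ in $L^2$. Letting $n\to\infty$ after $N\to\infty$, we obtain
$$\frac1N\sum_i\phi(\xi_i,A_i)\simeq\mathbb E\phi(\xi,U_r),\qquad\frac\beta N\sum_i\phi(\xi_i,A_i)(WA)_i\simeq\mathbb E\big[\phi(\xi,U_r)L_r\big].\tag{16}$$
The expectations on the right concern the scalar diffusion, with $r$ held fixed.

Pass to a subsequence along which $(r,\theta,\Xi)$ converges in law, and use the same letters for the limit. The vector $A$ is asymptotically in $[-1,1]^N$, so (16) applies to $\phi(\xi,t)=t^2$ and to $\phi(\xi,t)=t$. Almost surely, then,
$$\Gamma(r)=r,\qquad2\beta\theta r=\mathbb EU_rL_r .$$
Before the limit, writing $\phi$ for the vector $(\phi(\xi_i,A_i))_i$, we have
$$\beta^2r\,\Xi=|\beta WA-\beta\theta A|_N^2\ge2R(\phi,\beta WA-\beta\theta A)-|\phi|_N^2 .$$
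Apply (16) and optimize over a countable dense family of functions $\phi$. Since $L_r$ is a function of $(\xi,U_r)$, the limit satisfies
$$\beta^2r\,\Xi\ge\mathbb E(L_r-\beta\theta U_r)^2\quad\text{almost surely.}$$
By Lemma 9, $\Xi\ge1$ when $r>0$, and $\Xi>1$ when $r>q_0$. Lemma 12 and Fatou's lemma force $r\le q_0$ almost surely. This contradicts $\mathbb Er^2=\kappa_\infty>q_0^2$. ∎

### 4.3 Proofs of Theorems 1 and 2

Let $\zeta$ be an independent standard Gaussian vector. Consider a general AMP sequence with access to the signal:
$$v^0=\xi,\qquad z^k=Wv^k-\sum_{l<k}b_{kl}v^l,\qquad v^{k+1}=F_{k+1}(\xi,\zeta,z^0,\dots,z^k).\tag{17}$$
The functions $F_k$ act coordinatewise and have bounded continuous derivatives.

State evolution [9, 24, 25] describes this sequence by scalar variables $\mathsf v^k,\mathsf z^k$. The $\mathsf z^k$ are centered, jointly Gaussian and independent of $(\xi,\zeta)$. They satisfy $\mathbb E\mathsf z^k\mathsf z^l=\mathbb E\mathsf v^k\mathsf v^l$, where $\mathsf v^k=F_k(\xi,\zeta,\mathsf z^0,\dots,\mathsf z^{k-1})$. With the choice $b_{kl}=\mathbb E\,\partial_{z^l}F_k$, the empirical law of $(\xi,\zeta,z^0,\dots,z^k)$ converges in probability to that of the scalar variables, in quadratic Wasserstein distance.

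The next lemma locates a posterior sample relative to any such sequence. It combines Bolthausen's conditioning [9] with Lemma 7.

**Lemma 13.** *Let $\bar x>0$, and let $\sigma$ be a sample from $G$ with its sign chosen so that $m(\sigma)\ge0$. There are constants $c_k$ such that $R(\sigma,v^k)\simeq c_k$. For each $k$, the Gaussian vector $(\mathsf z^0,\dots,\mathsf z^k)$ can be extended by a coordinate $\mathsf z_*$, independent of $(\xi,\zeta)$, such that*
$$\mathbb E\mathsf z_*^2=q_0,\qquad\mathbb E\mathsf z_*\mathsf z^l=c_l\ \ (l\le k),\qquad c_{k+1}=\mathbb E\big[f(h\xi+\beta\mathsf z_*)\,\mathsf v^{k+1}\big].$$

*Proof.* The induction hypothesis is that $R(\sigma,v^l)\simeq c_l=\mathbb E[\mathsf u\,\mathsf v^l]$ for $l\le k$, for some variable $\mathsf u$ with $\mathbb E\mathsf u^2\le q_0$. For $k=0$ it holds with $\mathsf u=u(0,h\xi)$, by (12).

We may assume that every linear relation among the $\mathsf v^l$ holds exactly among the $v^l$. Indeed, imposing these relations in order changes all iterates by $o_{\mathbb P}(1)$.

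Let $\sum_lt_l\mathsf v^l$ be the orthogonal projection of $\mathsf u$ on the span of $\mathsf v^0,\dots,\mathsf v^k$, and let $\rho\le q_0$ be its second moment. Put
$$\bar v=\sum_lt_lv^l,\qquad\bar z=\sum_lt_lz^l,\qquad\mathsf z=\sum_lt_l\mathsf z^l,\qquad\mathsf z_*=\mathsf z+\sqrt{q_0-\rho}\,\mathsf g ,$$
with $\mathsf g$ a fresh standard Gaussian. Then $\mathsf z_*$ has the stated covariances.

Let $\mathcal S$ be the subset of $\mathcal A_\delta$ where $|R(\sigma,v^l)-c_l|\le\delta$ for all $l\le k$. It contains the sample with probability tending to one. Let $\Pi$ project on the span of $v^0,\dots,v^k$. On $\mathcal S$ we have $|\Pi\sigma-\bar v|_N\le C\delta+o_{\mathbb P}(1)$.

By (17), $W\bar v=\bar z+v'$ for a vector $v'$ in that span. Stein's identity $\mathbb E\mathsf v^j\mathsf z^i=\sum_{l<j}b_{jl}\mathbb E\mathsf v^l\mathsf v^i$ shows that $R(\bar v,\bar z)\simeq R(\bar v,v')$. Expanding around $\bar v$ therefore gives, uniformly on $\mathcal S$,
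$$\frac\beta2\sigma^TW\sigma=\mathcal H(\sigma)+\beta\,\bar z\cdot\sigma+O(N\delta)+o_{\mathbb P}(N),\qquad\mathcal H(\sigma)=\frac\beta2\sigma^T\Pi^\perp W\Pi^\perp\sigma .$$

Condition on $\xi,\zeta,Wv^0,\dots,Wv^k$. This fixes $\mathcal S$, $\bar z$ and $v^{k+1}$. The matrix $\Pi^\perp W\Pi^\perp$ is then distributed as the compression of an independent GOE matrix. So on $\mathcal S$ the covariance of $\mathcal H$ is $\frac{N\beta^2}2(R(\sigma,\sigma')-\rho)^2$, up to $O(N\delta)+o_{\mathbb P}(N)$.

Fix $l\le k+1$ and let $\hat v$ be a bounded truncation of $v^l$. Apply Lemma 7 with $n=1$, $\eta=0$, $y=h\xi+\beta\bar z$ and $\phi_i(s)=t\hat v_is$. Since $\alpha=0$ on $[0,\rho)$,
$$\frac1N\sum_i\Phi(\rho,y_i)-\frac{\beta^2}2\int_\rho^Sq\alpha\,dq\simeq\mathcal P(\chi,\gamma;S,h).$$
This again cancels the bracket in (5). Hence (11) holds for the observable $R(\sigma,\hat v)-N^{-1}\sum_i\hat v_iu(\rho,y_i)$. Apply Markov's inequality and remove the truncation:
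$$R(\sigma,v^l)\simeq\mathbb E\big[u(\rho,h\xi+\beta\mathsf z)\,\mathsf v^l\big]=\mathbb E\big[f(h\xi+\beta\mathsf z_*)\,\mathsf v^l\big].$$
The induction continues with $\mathsf u=f(h\xi+\beta\mathsf z_*)$, whose second moment is $q_0$. ∎

Call $\lambda\,\mathbb E[\xi\mathsf v^k]\,\xi+z^k$ the *field* of $v^k$. It is asymptotically equal to $Yv^k-\sum_{l<k}b_{kl}v^l$.

Say that $v^k$ is *calibrated* if $\mathbb E\xi\mathsf v^k=\bar x$ and $\mathbb E(\mathsf v^k)^2=q_0$. From a calibrated vector, continue by applying $f$ to $\beta$ times the field, so that $v^{k+1}=f(h\xi+\beta z^k)$. By (6) and (12), all later iterates are calibrated. By (7), their only nonzero memory coefficient is $\beta\Lambda(q_0)=\beta\hat\alpha(0)$, so this is the iteration (3).

Lemma 13 gives $c_{k+1}=\psi(c_k)$, and $c_k\to q_0$ by (8). Together with (12),
$$\lim_{N\to\infty}\mathbb E\big\|M-v^kv^{kT}/N\big\|^2=\int q^2d\chi-2c_k^2+q_0^2\ \xrightarrow[k\to\infty]{}\ \Delta .\tag{18}$$

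*Proof of Theorem 1.* Given $\xi$, polynomials in $Y$ and polynomials in $W$ of a given degree form the same space. So
$$\mathcal E_N^\xi(D)=\mathbb E\|M\|^2-\mathbb E\|M^{\le D}\|^2,$$
where $M^{\le D}$ is the truncated Hermite expansion in $W$. Choose $\tau_N$ with $N\tau_N\to\infty$ and $D_N\tau_N\to0$. By Proposition 4,
$$\mathbb E\|M^{\le D_N}\|^2\le e^{2D_N\tau_N}\,\mathbb E\|T_{\tau_N}M\|^2\le q_0^2+o(1).\tag{19}$$
With (12), this proves the lower bound.

If $\bar x=0$, then $q_0=0$ and the zero polynomial attains the bound. Otherwise $\bar x^2\le\Gamma(0)\le q_0$, and $v^1=\bar x\xi+\sqrt{q_0-\bar x^2}\,\zeta$ is calibrated.

Fix $k\ge2$ and put $P=v^kv^{kT}/N$. This matrix is bounded. With probability tending to one over $(\xi,\zeta)$, it is also Lipschitz in $W$ for the operator norm on $\{\|W\|_{\rm op}\le3\}$, with a constant independent of $N$. The Hermite expansion then gives
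$$\mathbb E\|P-P^{\le D_N}\|^2\le\mathbb E\|P(W)-P(W_{1/D_N})\|^2\to0 .\tag{20}$$
Averaging $P^{\le D_N}$ over $\zeta$ can only bring it closer to $M$. The upper bound now follows from (18).

Finally, $|\nabla M|^2\le\beta^2N/2$. The Hermite weight of $M$ above degree $D$ is therefore at most $\beta^2N/(2D)$. ∎

*Proof of Theorem 2.* (i) If $\bar x=0$, output zero. Otherwise $q_A>0$, so $\lambda>1$. We build a sequence (17) in three stages, and then remove its dependence on the signal.

*Linear stage.* Following the device of [26], take $v^{k+1}=\xi+z^k/\lambda$. Then
$$\mathbb E\xi\mathsf v^k=1,\qquad\mathbb E(\mathsf v^k)^2\to(1-\lambda^{-2})^{-1},\qquad\mathbb E(\mathsf v^{k+1}-\mathsf v^k)^2\to0,$$
and $Yv^k\simeq\lambda v^{k+1}+\lambda^{-1}v^{k-1}$. The matrix $Y$ has a single isolated eigenvalue, converging to $\lambda+\lambda^{-1}$ [27]. For large $k$, both $v^k$ and its field are therefore arbitrarily close to known multiples of the leading eigenvector, signed so as to correlate positively with $\xi$.

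*Bayes stage.* Let $t=(\mathbb E\xi\mathsf v^k)^2/\mathbb E(\mathsf v^k)^2$. The field of $v^k$ is asymptotically distributed as a multiple of $\lambda\sqrt t\,\xi+\mathsf g$. Applying a smooth Lipschitz approximation of the conditional mean of $\xi$ replaces $t$ by a value arbitrarily close to $\Theta(t)$. The map $\Theta$ is increasing and exceeds the identity on $(0,q_A)$. So, for any $\delta>0$, finitely many steps reach $t\ge q_A-\delta$.

Since $\bar x^2/q_0\le q_A$, a linear combination of the last iterate and $\zeta$ is calibrated, up to an error that vanishes with $\delta$.

*Parisi stage.* Apply $f$ to $\beta$ times the field, $j$ times. By Lemma 13, the triple $(\mathbb E\xi\mathsf v^k,\mathbb E(\mathsf v^k)^2,c_k)$ evolves by a continuous map that sends $(\bar x,q_0,c)$ to $(\bar x,q_0,\psi(c))$. Choose $j$ large using (8), and then $\delta$ small. The final triple is then arbitrarily close to $(\bar x,q_0,q_0)$, and the claimed bounds follow as in (18).

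The last two stages are Lipschitz. They use only $Y$, $\zeta$, the last linear iterate and its field. Taking the linear stage long enough, we may replace those two vectors by multiples of the leading eigenvector.

It remains to choose the sign of the eigenvector. If $P_\xi$ is symmetric, take all denoisers odd; the sign is then irrelevant. Otherwise the limiting empirical law of the eigenvector is asymmetric, and the sign can be read from it, as in [6].

(ii) Let $\Pi_D$ be the $L^2$ projection on polynomials in $Y$ of degree at most $D=D_N$, and put $\Sigma=\xi\xi^T/N$. Theorem 1.2(a) of [8] states that, if $\Theta'(q_A)<1$ and $D=o(N)$, then $\mathbb E\|\Pi_D\Sigma\|^2\le q_A^2+o(1)$. The diagonal of our data is noisier than in [8], which only lowers this quantity.

Put $e_N^2=\mathbb E\|M^{\le D}-\Pi_DM\|^2$. By orthogonality, $\mathcal E_N(D)=\mathcal E^\xi_N(D)+e_N^2$. Since $\Sigma$ has degree zero in $W$, (19) gives
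$$\bar x^2+o(1)=\mathbb E\operatorname{tr}\big(\Pi_DM\,\Pi_D\Sigma\big)+\mathbb E\operatorname{tr}\big((M^{\le D}-\Pi_DM)\Sigma\big)\le q_0q_A+e_N+o(1).$$
The claim follows from the lower bound in Theorem 1. ∎

### 4.4 Proof of Proposition 5

Here $S=1$ and we may take $\gamma=0$. We use the known concavity of $u$ on the positive half line (see for instance [28]), and recall its proof. For any $\chi$, the function $g=\partial_y^2u$ solves
$$\partial_qg+\frac{\beta^2}2\big(\partial_y^2g+2\alpha u\,\partial_yg+6\alpha(\partial_yu)g\big)=0,\qquad g(q,0)=0,$$
and $g(1,y)<0$ for $y>0$. The Feynman–Kac formula with killing at zero gives $g(q,y)<0$ for all $y>0$. Hence $u(0,y)/y$ is strictly decreasing on $(0,\infty)$.

It follows that $\mathbb E\Phi(0,\beta\lambda x\xi)$ is strictly concave in $x^2$. An attained minimum of strictly concave functions is strictly concave. So $\varphi(1,x)$ is strictly concave in $x^2$, and it tends to $-\infty$. This proves (U).

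For the second claim, assume $\bar x>0$. Let $t=\omega^2\bar x^2/q_0$ with $0<\omega<1$. The variable $\mathsf v=f(\omega h\xi+\beta\sqrt{q_0}\,\mathsf g)$ is a function of $\lambda\sqrt t\,\xi+\mathsf g$. Since $f^2$ is even and increasing in $|y|$, we have $\mathbb E\mathsf v^2\le\Gamma(q_0)=q_0$. By the Cauchy–Schwarz inequality and (12),
$$\frac{\Theta(t)}t\ge\frac{(\mathbb E\xi\mathsf v)^2}{t\,q_0}=\Big(\frac{\mathbb E\,\xi u(0,\omega h\xi)}{\omega\,\mathbb E\,\xi u(0,h\xi)}\Big)^2>1 .$$
The last ratio increases as $\omega$ decreases, so $\lambda^2=\Theta'(0)>1$. The same bound shows that $\Theta$ has no fixed point in $(0,\bar x^2/q_0)$. Thus $q_A\ge\bar x^2/q_0$. ∎

## 5 Phase Diagram

For the Rademacher prior, each phase now has an algorithmic description.

| Phase | Order parameters | Approximation of $M$ |
|---|---|---|
| Paramagnetic | $\bar x=0,\ \Delta=0$ | $M$ vanishes asymptotically |
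| Ferromagnetic | $\bar x>0,\ \Delta=0$ | AMP computes $M$ |
| Spin glass | $\bar x=0,\ \Delta>0$ | degree $o(N)$ does no better than zero |
| Mixed | $\bar x>0,\ \Delta>0$ | AMP computes a part of squared norm $q_0^2$, and degree $o(N)$ does no better |

The mixed phase was suggested in [1], and it occurs for every $\beta>1$ and every $P_\xi$. Indeed, $\bar x$ is continuous in $\lambda$ by (U). It vanishes for $\lambda\le1$ by Proposition 5. It is positive for large $\lambda$, because $p\to\infty$ while $\varphi(1,0)$ does not depend on $\lambda$. So $h$ takes arbitrarily small positive values.

If $\chi$ were a point mass along such values, some point mass would be a minimizer at $h=0$. By (8) it would be $\delta_0$. But $\delta_0$ has $\Gamma'(0)=\beta^2>1$, which contradicts (6).

We can now answer the question of [1] on Gaussian signals. Let $AT(\mu,a)$ be the de Almeida–Thouless function defined there. It is $\beta^2\,\mathbb E\cosh^{-4}$ of the effective field at the maximizer of the replica symmetric potential.

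**Corollary 14.** *Let $\pi$ be Rademacher and $P_\xi$ Gaussian. If $AT(\mu,a)\le1$, the usual AMP with denoiser $\tanh$, initialized as in Theorem 2, approximates $M$ to any fixed accuracy. If $AT(\mu,a)>1$, then $\Delta>0$, and no iteration (17) with bounded output and a fixed number of steps has asymptotic error below $\Delta$.*

*Proof.* If $AT\le1$, it is shown in [1, Section 4.3] that the maximizer of the replica symmetric potential also maximizes $\varphi$, and that its Parisi measure is a point mass. Then $f=\tanh$ and $\Delta=0$, so Theorem 2(i) and Proposition 5 apply.

Conversely, suppose that $\chi$ is a point mass. If $\bar x=0$, then (6) gives $\beta\le1$, so $AT\le1$. If $\bar x>0$, then (6) and (12) make $\bar x$ the positive critical point of the replica symmetric potential. That point is its maximizer [1], and $AT=\Gamma'(q_0)\le1$.

Hence $AT>1$ implies $\Delta>0$. The last claim follows from Theorem 1, since (20) holds for every such iteration. ∎

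For other priors the second obstruction does occur. A matched sparse prior in its hard phase is replica symmetric but has $\bar x^2>q_0q_A$; see [5, 8].

## 6 Conclusions and Outlooks

The Parisi measure determines how much of a mismatched Bayesian estimator is accessible at sublinear degree. The bottom of its support gives the norm of a rank one component, which message passing finds. The rest of the measure gives the norm of a component that requires linear degree and only increases the estimation error.

The lower bounds concern polynomials and algorithms that are stable in the sense of (20). They are evidence of hardness for general algorithms, but do not prove it.

Three questions remain open. When $\bar x^2>q_0q_A$, Theorem 2 bounds the error attainable from the data but does not determine it. Points of phase coexistence are not covered for general priors. Finally, the proof of Lemma 12 uses $\beta<\infty$, so the maximum likelihood estimator needs a further argument.

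## References

1. F. Camilli, P. Contucci, E. Mingione. An inference problem in a mismatched setting: a spin-glass model with Mattis interaction. arXiv:2107.11689.
2. A. Guionnet, J. Ko, F. Krzakala, L. Zdeborová. Estimating rank-one matrices with mismatched prior and noise: universality and large deviations. *Comm. Math. Phys.* (2025).
3. H.-B. Chen, V. Issa. Parisi formula and large deviations for mean-field spin glasses with Mattis interactions. arXiv:2603.12033.
4. D. Panchenko. Free energy in the generalized Sherrington–Kirkpatrick mean field model. *Rev. Math. Phys.* 17 (2005).
5. M. Lelarge, L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Related Fields* 173 (2019).
6. A. Montanari, R. Venkataramanan. Estimation of low-rank matrices via approximate message passing. *Ann. Statist.* 49 (2021).
7. A. Montanari, A. S. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. *Probab. Theory Related Fields* (2025).
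8. D. Fu, C. Jones, Y. Sohn, A. S. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.
9. E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325 (2014).
10. W.-K. Chen, S. Tang. On convergence of the cavity and Bolthausen's TAP iterations to the local magnetization. arXiv:2011.00495.
11. F. Antenucci, F. Krzakala, P. Urbani, L. Zdeborová. Approximate survey propagation for statistical inference. *J. Stat. Mech.* (2019).
12. M. Sellke. Optimizing mean field spin glasses with external field. *Electron. J. Probab.* 29 (2024).
13. S. Chatterjee. *Superconcentration and Related Topics.* Springer, 2014.
14. W.-K. Chen. Disorder chaos in the Sherrington–Kirkpatrick model with external field. *Ann. Probab.* 41 (2013).
15. A. El Alaoui, A. Montanari, M. Sellke. Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. arXiv:2203.05093.
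16. F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. *Comm. Math. Phys.* 233 (2003).
17. M. Talagrand. The Parisi formula. *Ann. of Math.* 163 (2006).
18. P. M. Aronow, P. Lopatto. Overlap structure of mixed even $p$-spin models. arXiv:2609.17442.
19. W.-K. Chen, D. Panchenko, E. Subag. Generalized TAP free energy. *Comm. Pure Appl. Math.* 76 (2023).
20. A. Auffinger, W.-K. Chen. The Parisi formula has a unique minimizer. *Comm. Math. Phys.* 335 (2015).
21. A. Jagannath, I. Tobasco. A dynamic programming approach to the Parisi functional, *Proc. Amer. Math. Soc.* 144 (2016); Some properties of the phase diagram for mixed $p$-spin glasses, *Probab. Theory Related Fields* 167 (2017).
22. D. Panchenko. *The Sherrington–Kirkpatrick Model.* Springer, 2013.
23. A. Auffinger, A. Jagannath. On spin distributions for generic $p$-spin models. *J. Stat. Phys.* 174 (2019).
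24. A. Javanmard, A. Montanari. State evolution for general approximate message passing algorithms, with applications to spatial coupling. *Inf. Inference* 2 (2013).
25. O. Y. Feng, R. Venkataramanan, C. Rush, R. J. Samworth. A unifying tutorial on approximate message passing. *Found. Trends Mach. Learn.* 15 (2022).
26. M. Mondelli, R. Venkataramanan. Approximate message passing with spectral initialization for generalized linear models. *AISTATS* (2021).
27. F. Benaych-Georges, R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227 (2011).
28. Y. R. Pei. Vertical and reentrant ferromagnetic boundaries below the Nishimori point. arXiv:2609.37479.
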